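# Limits of root-$n$ estimation of the regression surface in spatial function-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial function-on-function regression, the regression surface can be estimated at the root-$n$ rate when the spatial autocorrelation kernel has fixed finite rank and a rank condition holds. We determine what is possible when the kernel is only known to be continuous and bounded by a constant below one. We assume a finite-dimensional predictor, Gaussian errors with any continuous covariance function, and a weight matrix with bounded powers. We prove a lower bound valid in every sample, and an upper bound attained by a new instrumental-variable estimator. Both correspond to a regression on about $\log n/\log\log n$ spatial lags of the predictor. For independent and identically distributed predictors, the bounds give the factor by which not knowing the kernel multiplies the minimax integrated squared error. The factor is asymptotic to $\log n/\log\log n$ on a ring and to $(\pi/2)\log n/(\log\log n)^2$ on a square torus. On a ring with alternating unequal weights it exceeds every power of $\log n$. For row-normalized undirected graphs of bounded degree, the root-$n$ rate is attainable if and only if the nullity of the weight matrix is of order $n$.

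## 1 Introduction

Function-on-function regression relates a random curve to a functional predictor through a coefficient surface (Ramsay and Dalzell, 1991). For curves recorded on areal units, Beyaztas et al. (2024) added a spatial lag and obtained the spatial function-on-function regression (SFoFR) model

$$
\mathcal Y_i(t)=\sum_{j=1}^n w_{ij}\int_0^1\mathcal Y_j(u)\rho(u,t)\,du+\int_0^1\mathcal X_i(s)\beta(s,t)\,ds+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}
$$

Here $W=(w_{ij})$ is a known weight matrix, $\rho$ is the spatial autocorrelation kernel, and $\beta$ is the regression surface. For row-normalized $W$, their Proposition 2.1 shows that (1) is well defined for every continuous kernel with $\|\rho\|_\infty<1$. Their Theorem 3.1 gives root-$n$ asymptotic normality on a much smaller set: all curves and both surfaces must lie in spaces of fixed finite dimension, and a rank condition must hold.

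Related results have similar restrictions. Beyaztas et al. (2026) replace principal components by penalized splines. Fidan et al. (2026) prove root-$n$ normality for a quantile version with fixed spline dimensions. Hoshino (2024, Theorem 3.1) allows a kernel of infinite rank and scalar covariates. He obtains the root-$n$ rate for the coefficient functions, provided that a limiting matrix depending on the unknown parameters is nonsingular (his Assumption 3.6). These results might suggest that $\rho$ is a hard nuisance parameter which nevertheless leaves the rate for $\beta$ intact.

For scalar responses, identification through the lags $WX,W^2X,\dots$ is well understood (Kelejian and Prucha, 1998; Bramoullé et al., 2009; Martellosio, 2022). Hayes and Levin (2024) show that identified peer effects can be inestimable when degrees grow. We know of no earlier minimax bound for $\beta$ that accounts for the unknown kernel in (1).

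This paper shows that the root-$n$ rate does not extend uniformly to the set on which (1) is well defined, and finds what replaces it. We keep the predictor finite-dimensional, so that estimating $\beta$ would be a parametric problem if $\rho$ were known. The obstruction occurs even when every unit has two neighbours. A kernel can pass the predictor along a chain of directions in which the errors are small, gaining one power of $W$ at each step. It can then feed these lags back into the main components of the response, where they compete with $\beta$. A bounded kernel sustains such a chain for about

$$
k_n=\frac{\log n}{\log\log n}
$$

steps. With Gaussian errors, we prove that every estimator pays for this many lags. We also construct an estimator that pays for essentially no more, up to a constant factor that equals one for symmetric $W$.

Several classical tools are used. The upper bound rests on Carleman's (1921) resolvent inequality, applied in the spirit of Nevanlinna's (1993) analysis of Krylov methods for compact operators. The lower bound uses the Rudin–Shapiro signs (Rudin, 1959) and the van Trees inequality. The nullity criterion uses an integrality argument of Lück (1994).

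Section 2 sets up the model. Section 3 gives the lower bounds and the estimator. Section 4 evaluates the bounds for specific weight matrices, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 Model and notation

We write $\|\cdot\|$ for the Euclidean, $\mathcal L^2$ or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a polynomial $p$, $p_i$ is its $i$th coefficient and $|p|^2=\sum_i p_i^2$.

The predictor is $\mathcal X_i(s)=\sum_{l=1}^d x_{il}\psi_l(s)$, where $d$ is fixed and $\psi_1,\dots,\psi_d$ are known, continuous and orthonormal. The score matrix $X=(x_{il})$ has columns $x_1,\dots,x_d$. Fix $\alpha\in(0,1)$. The parameter space $\Theta$ consists of all continuous $(\rho,\beta)$ with

$$
\|\rho\|_\infty\le\alpha,\qquad \|\beta\|\le1,\qquad \beta(\cdot,t)\in\operatorname{span}(\psi_1,\dots,\psi_d)\ \text{ for all }t.
$$

Expand each response curve in a fixed orthonormal basis of $\mathcal L^2[0,1]$ and regard it as an infinite row vector. Then (1) reads

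$$
Y=WYR+XB+\mathcal E,\qquad \|R\|\le\|R\|_F\le\alpha,\qquad \|B\|_F=\|\beta\|. \tag{2}
$$

For a curve $e$, the vector $Ye\in\mathbb R^n$ collects the scores $\langle\mathcal Y_i,e\rangle$. We use two conditions.

- $A_1$. The errors are i.i.d. centred Gaussian curves, independent of $X$, with a fixed nonzero continuous covariance function. The covariance operator $\Sigma$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and eigenfunctions $\varphi_1,\varphi_2,\dots$.
- $A_2$. $\|W^l\|\le\kappa$ for all $l\ge0$, where $\kappa$ does not depend on $n$.

Suppose $W=\Lambda^{-1}A$, where $A$ is symmetric and nonnegative and $\Lambda$ is the diagonal matrix of its row sums. Then $A_2$ holds with $\kappa^2=\max_i\Lambda_{ii}/\min_i\Lambda_{ii}$ whenever this ratio is bounded. Under $A_2$, the solution of (2) is

$$
Y=M+U,\qquad M=\sum_{l\ge0}W^lXBR^l,\qquad U=\sum_{l\ge0}W^l\mathcal ER^l .
$$

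All expectations of losses are conditional on $X$. We compare

$$
\mathcal R_n=\inf_{\widehat\beta}\ \sup_{(\rho,\beta)\in\Theta}\mathbb E\|\widehat\beta-\beta\|^2
\qquad\text{with}\qquad
\mathcal R_n^0=\operatorname{tr}(\Sigma)\operatorname{tr}\{(X^\top X)^{-1}\}.
$$

The infimum includes estimators that know $\Sigma$. The benchmark $\mathcal R_n^0$ is the risk of least squares when $\rho$ is known.

Let $Z_k=[X,WX,\dots,W^kX]$. Define $v_k(\lambda)$ as the trace of the leading $d\times d$ block of $(Z_k^\top Z_k+\lambda I)^{-1}$, and put

$$
v_k=\min\{\|H\|_F^2:\ H\in\mathbb R^{n\times d},\ H^\top X=I_d,\ H^\top W^lX=0\text{ for }1\le l\le k\},
$$

with $\min\emptyset=\infty$. If $Z_k$ has full column rank, then $v_k=v_k(0)$. In that case $v_k$ is the total variance of the least-squares coefficients of $X$ in a unit-variance regression on $Z_k$.

The next proposition is a dimension-free, approximate Cayley–Hamilton theorem. It explains the number $k_n$, because its second bound reaches $n^{-1/2}$ when $m-J$ is about $k_n$.

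**Proposition 2.1.** *Let $R$ be real with $\|R\|_F\le\alpha<1$, and let $m>J\ge1$ be integers. There is a real polynomial $g$ of degree at most $m$, with $g(0)=1$, such that*

$$
\sum_{i=1}^m|g_i|\le\frac{\alpha^{J+1}}{(1-\alpha)^2},\qquad
\Big\|\sum_{i=0}^m g_iR^{m-i}\Big\|\le\frac{\sqrt{\mathrm e}}{1-\alpha}\Big(\frac{\mathrm e}{m-J}\Big)^{(m-J)/2}.
$$

## 3 Estimation

### 3.1 Lower bounds

**Theorem 3.1.** *Assume $A_1$ and $A_2$, and fix $r$ with $\sigma_r>0$. There is a constant $C=C(\alpha,d,r,\Sigma)$ such that, for all $n$, $W$, $X$ and $k\ge1$,*

$$
\mathcal R_n\ge(\sigma_1+\dots+\sigma_r)\,v_k\big((Ck)^k\big).
$$

For $k\approx(1-\eta)k_n$, the ridge parameter $(Ck)^k$ equals $n^{1-\eta+o(1)}$, which is small compared with $n$. The theorem covers all estimators, including those based on the likelihood or on quadratic moments.

The kernels used in the proof oscillate rapidly. This is unnecessary when the errors are finite-dimensional, as in condition $C_2$ of Beyaztas et al. (2024). A bound of the same form then holds in every smooth neighbourhood of every finite-dimensional parameter value. Let $\|\cdot\|_{C^q}$ be the largest supremum norm of a partial derivative of total order at most $q$.

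**Proposition 3.1.** *Assume $A_1$ and $A_2$, and let $q\ge0$ be an integer. Suppose that the $\psi_l$ belong to $C^q[0,1]$ and that the errors lie in a finite-dimensional space $\mathcal F\subset C^q[0,1]$. Let $(\rho_*,\beta_*)\in\Theta$ satisfy $\|\rho_*\|_\infty<\alpha$, $\|\beta_*\|<1$, and $\rho_*(u,\cdot),\beta_*(s,\cdot)\in\mathcal F$ for all $u,s$. For every $\zeta>0$, the minimax risk over*

$$
\{(\rho,\beta)\in\Theta:\ \|\rho-\rho_*\|_{C^q}\le\zeta,\ \|\beta-\beta_*\|_{C^q}\le\zeta\}
$$

*is at least $\operatorname{tr}(\Sigma)\,v_k\big((Ck)^{(2q+2)k}\big)$ for all $k\ge1$. The constant $C$ does not depend on $n$, $W$, $X$ or $k$.*

### 3.2 An iterated instrumental-variable estimator

Substituting (2) into itself $J$ times gives

$$
Y=XB+\sum_{l=1}^{J-1}W^lXBR^l+W^JYR^J+\text{noise}.
$$

The endogenous regressor $W^JY$ now has a coefficient of norm at most $\alpha^J$. It can therefore be penalized heavily at almost no cost in bias.

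Set $J=\lceil\sqrt{\log n}\rceil$, $L=\lceil\log^2n\rceil$ and $\tau=L^2$. Let $P$ be the orthogonal projection onto the column space of the instruments $Z_L$. Define

$$
\mathcal H=\{H\in\mathbb R^{n\times d}:\ PH=H,\ H^\top X=I_d,\ H^\top W^lX=0\text{ for }1\le l\le J\}.
$$

Let $f(z)=(1-z^2)^{J_0}$, where $J_0=\lfloor\sqrt J\rfloor$ if $W$ is symmetric and $J_0=0$ otherwise. The estimator is

$$
\widehat H=\arg\min_{H\in\mathcal H}\big\{\|H\|_F^2+\tau^{-2}\|H^\top W^JY\|_F^2\big\},\qquad \widehat B=\widehat H^\top f(W)Y, \tag{3}
$$

with $\widehat B=0$ if $\mathcal H$ is empty. The estimate $\widehat\beta$ is the surface with coefficient matrix $\widehat B$. Computing it requires one quadratic program. It needs no estimate of $\rho$ and no knowledge of $\alpha$ or $\Sigma$.

**Theorem 3.2.** *Assume $A_2$ and $\|X\|=O(\sqrt n)$. Let the errors be i.i.d., centred and independent of $X$, with a fixed law satisfying $0<\mathbb E\|\epsilon_1\|^4<\infty$. For every $\eta>0$, the estimator (3) satisfies*

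$$
\sup_\Theta\mathbb E\|\widehat\beta-\beta\|^2\le\{C_0+o(1)\}\operatorname{tr}(\Sigma)\,v_{\lceil(1+\eta)k_n\rceil},
$$

*where $C_0=1$ if $W$ is symmetric and $C_0=\kappa^2/(1-\alpha)^2$ otherwise. The $o(1)$ term depends on $W$ and $X$ only through $\kappa$ and the bound on $\|X\|/\sqrt n$.*

## 4 Application to spatial weight matrices

We now take the predictors to be random. Statements about $\mathcal R_n$ hold in probability over $X$.

- $A_3$. The rows of $X$ are i.i.d. from a fixed law with mean zero, positive definite covariance $\Gamma$ and finite fourth moments.
- $A_4$. There are $\gamma>0$ and a probability measure $\mu$ on $[-1,1]$, dominating a positive multiple of Lebesgue measure on some interval, such that

$$
\max_{0\le i,j\le\log n}\Big|n^{-1}\operatorname{tr}\{(W^i)^\top W^j\}-\int z^{i+j}\,d\mu(z)\Big|=O(n^{-\gamma}).
$$

Thus $\mu$ is the limiting spectral distribution of $W$. Define $\mathcal K_k$ by

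$$
1/\mathcal K_k=\min\Big\{\int p^2\,d\mu:\ \deg p\le k,\ p(0)=1\Big\}.
$$

The right side is the Christoffel function of $\mu$ at zero (Nevai, 1986). Equivalently, $\mathcal K_k$ is the sum of the squared values at zero of the orthonormal polynomials of degrees $0,\dots,k$.

**Theorem 4.1.** *Assume $A_1$–$A_4$. For every $\eta\in(0,1)$, with probability tending to one,*

$$
(1-\eta)\,\mathcal K_{\lfloor(1-\eta)k_n\rfloor}\le\frac{\mathcal R_n}{\mathcal R_n^0}\le(C_0+\eta)\,\mathcal K_{\lceil(1+\eta)k_n\rceil}.
$$

*In the setting of Proposition 3.1, the local minimax risk is at least $(1-\eta)\,\mathcal K_{\lfloor k_n/(2q+3)\rfloor}\,\mathcal R_n^0$ with probability tending to one.*

The test polynomials $(1-z^2)^m$ show that $\mathcal K_k\to\infty$ if $\mu(\{0\})=0$. The root-$n$ rate is then unattainable.

**Corollary 4.1.** *Assume $A_1$ and $A_3$.*

*(a) On a ring with weights $w_{i,i\pm1}=1/2$,*
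$$\mathcal R_n/\mathcal R_n^0\sim\frac{\log n}{\log\log n}.$$

*(b) On a $\sqrt n\times\sqrt n$ torus with weight $1/4$ on each of the four neighbours,*
$$\mathcal R_n/\mathcal R_n^0\sim\frac{\pi}{2}\,\frac{\log n}{(\log\log n)^2}.$$

*(c) For row-normalized weights $w_{ij}\propto\omega^{|i-j|}$, $i\ne j$, with $0<\omega<1$,*
$$\mathcal R_n/\mathcal R_n^0\asymp\frac{\log n}{\log\log n}.$$

*(d) On a ring of even length whose links have weights $w$ and $1-w$ alternately, with $1/2<w<1$,*
$$\log(\mathcal R_n/\mathcal R_n^0)\sim\frac{\log n}{\log\log n}\,\log\frac{w}{1-w}.$$

*(e) Suppose the units form disjoint groups with sizes between $2$ and a fixed $m$, and each unit gives equal weight to the other members of its group. Then $\mathcal R_n$ is bounded away from zero.*

The weights in (c) are the exponential distance weights simulated by Beyaztas et al. (2024). Part (e) contrasts with the scalar model, where variation in group size yields identification (Lee, 2007).

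For contiguity matrices there is a complete criterion, and it does not need $A_4$.

**Theorem 4.2.** *Assume $A_1$ and $A_3$. Let $W$ be the row-normalized adjacency matrix of an undirected graph with degrees between $1$ and a fixed $\Delta$, and let $\nu_n=\dim\ker W$. There are constants $c,C>0$ such that, with probability tending to one,*

$$
\mathcal R_n\ge\frac{c}{\nu_n+n/\log\log n},\qquad\text{and}\qquad \mathcal R_n\le\frac C{\nu_n}\quad\text{if }\nu_n\to\infty .
$$

*Consequently, $\mathcal R_n=O_p(1/n)$ if and only if $\liminf\nu_n/n>0$.*

**Remark 4.1.** The upper bound $C/\nu_n$ holds for any $W$ for which (2) is well defined. It gives the root-$n$ rate for nearest-neighbour weights whenever a positive fraction of the units appear in no neighbour list, since each such unit contributes a zero column to $W$.

**Remark 4.2.** These results do not contradict the limit theorems of Beyaztas et al. (2024) and Hoshino (2024), which concern a fixed parameter value. They show that the root-$n$ rate in those theorems cannot be made uniform over kernels of unrestricted rank. For the weights in Corollary 4.1(a)–(c), and under the hypotheses of Proposition 3.1, the full order of the loss is already present in every $C^q$ neighbourhood of a finite-dimensional parameter value.

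## 5 Conclusion

For a finite-dimensional predictor, Gaussian errors and the weight matrices of Theorem 4.1, an unknown bounded kernel costs as much as adjusting for about $\log n/\log\log n$ spatial lags of the predictor. The size of this cost is governed by the spectrum of $W$ near zero. It is logarithmic on rings and tori, larger across a spectral gap, and rules out uniform consistency for groups of bounded size.

The asymptotics involve $\log\log n$, so the leading constants are not meant as numerical approximations at moderate $n$. We have not determined the sharp constant for nonsymmetric weights. It also remains open whether the root-$n$ rate returns when the kernel is smooth and the error eigenvalues decay only polynomially, a case that Proposition 3.1 does not cover.

## Supplementary material

Throughout, $C$ denotes constants that do not depend on $n$ or $k$.

### Proof of Proposition 2.1

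First let $R$ be an $N\times N$ matrix. Put

$$
D(z)=\mathrm e^{z\operatorname{tr}R}\det(I-zR),\qquad F(z)=D(z)(I-zR)^{-1}=\mathrm e^{z\operatorname{tr}R}\operatorname{adj}(I-zR).
$$

Let $s_1\ge\dots\ge s_N$ be the singular values of $I-zR$. Since $s\le \mathrm e^{(s^2-1)/2}$,

$$
\|\operatorname{adj}(I-zR)\|=s_1\cdots s_{N-1}\le\exp\{\tfrac12(\|I-zR\|_F^2-N+1)\}.
$$

Moreover, $\|I-zR\|_F^2-N=-2\operatorname{Re}(z\operatorname{tr}R)+|z|^2\|R\|_F^2$. This gives Carleman's inequality $\|F(z)\|\le \mathrm e^{(1+|z|^2)/2}$. By Cauchy's estimate on $|z|=\sqrt l$, the Taylor coefficients of the entire function $F$ satisfy

$$
\|F_l\|\le\sqrt{\mathrm e}\,(\mathrm e/l)^{l/2},\qquad l\ge1.
$$

The right side is decreasing in $l$.

Next, $\log D(z)=-\sum_{l\ge2}z^l\operatorname{tr}(R^l)/l$, and $|\operatorname{tr}R^l|\le\alpha^l$ for $l\ge2$. Hence the coefficients of both $D$ and $1/D$ are bounded in modulus by those of $\exp(\sum_{l\ge1}\alpha^lz^l/l)=(1-\alpha z)^{-1}$.

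Let $\tilde g$ be the Taylor polynomial of degree $J$ of $1/D$, and let $g$ be the Taylor polynomial of degree $m$ of $\tilde gD$. The identity $\tilde gD-1=(\tilde g-1/D)D$ gives $g(0)=1$ and the first bound. The matrix $\sum_ig_iR^{m-i}$ is the coefficient of $z^m$ in $\tilde g(z)F(z)$. It therefore equals $\sum_{i\le J}\tilde g_iF_{m-i}$, and $|\tilde g_i|\le\alpha^i$ gives the second bound.

For infinite $R$, apply this to the leading $N\times N$ blocks, which converge to $R$ in norm. The coefficients of $g$ stay in a compact set, and any limit point has the required properties. ∎

### Proof of Theorem 3.1

*Step 1: directions with little noise.* Fix $n$ and $k$, and let $N=dk$. For an integer $m\ge1$, put $\tilde e_i(t)=\sqrt2\cos\{\pi(m+i)t\}$ for $1\le i\le N$. Apply the Gram–Schmidt procedure to $\varphi_1,\dots,\varphi_r,\tilde e_1,\dots,\tilde e_N$, and call the last $N$ resulting functions $e_1,\dots,e_N$.

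The $\varphi_h$ are continuous. By the Riemann–Lebesgue lemma and the compactness of $\Sigma$,

$$
\|e_i-\tilde e_i\|_\infty\to0,\qquad\langle\Sigma e_i,e_i\rangle\to0\qquad(m\to\infty). \tag{S1}
$$

By Rudin (1959, Theorem I), there are signs $\varsigma_i=\pm1$ such that $|\sum_{i\le N'}\varsigma_iz^i|\le5\sqrt{N'}$ for all $N'$ and all $|z|=1$. The product $\tilde e_i(u)\tilde e_{i+d}(t)$ is a sum of two cosines whose phases are affine in $i$. Hence, for large $m$,

$$
\|e_i\|_\infty\le2,\qquad\sup_{u,t}\Big|\sum_{i=1}^{N-d}\varsigma_ie_i(u)e_{i+d}(t)\Big|\le11\sqrt N .
$$

*Step 2: a submodel.* Let $\Phi=\max_{h\le r}\|\varphi_h\|_\infty\ge1$, and set

$$
a=\frac{\alpha}{22\sqrt N},\qquad b=\frac1{2\sqrt d},\qquad\theta=\frac{\alpha}{4Nr\Phi},\qquad\delta=ba^{k-1}\theta .
$$

For $1\le j\le k$ and $1\le l\le d$, write

$$
e_{jl}=e_{(j-1)d+l},\qquad b_{jl}=ba^{j-1}\prod_{i=0}^{j-2}\varsigma_{id+l}.
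$$

Let $c=(c_{jlh})$, with $0\le j\le k$, $l\le d$ and $h\le r$, range over the cube $|c_{jlh}|\le\delta$. Define

$$
\begin{aligned}
\rho_c(u,t)&=a\sum_{i=1}^{N-d}\varsigma_ie_i(u)e_{i+d}(t)+\sum_{j=1}^k\sum_{l,h}\frac{c_{jlh}}{b_{jl}}\,e_{jl}(u)\varphi_h(t),\\
\beta_c(s,t)&=\sum_{l}\psi_l(s)\Big\{be_l(t)+\sum_hc_{0lh}\varphi_h(t)\Big\}.
\end{aligned} \tag{S2}
$$

Since $|c_{jlh}/b_{jl}|\le\theta$, each of the two terms of $\rho_c$ is bounded by $\alpha/2$. Also $\|\beta_c\|^2\le1/4+dr\delta^2\le1$. Thus $(\rho_c,\beta_c)\in\Theta$.

*Step 3: reduction to a linear regression.* Let $Y^\perp$ and $\mathcal E^\perp$ be the projections of the curves onto the orthogonal complement of $\varphi_1,\dots,\varphi_r$. Under (S2),

$$
Ye_l=bx_l+\mathcal Ee_l\quad(l\le d),\qquad Ye_{i+d}=a\varsigma_iWYe_i+\mathcal Ee_{i+d}\quad(i\le N-d).
$$

The remaining coordinates of $Y^\perp$ equal those of $\mathcal E^\perp$. So $Y^\perp$ is a function of $\mathcal E^\perp$ that does not involve $c$.

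Put $\tilde z_{0l}=x_l$ and $\tilde z_{jl}=WYe_{jl}/b_{jl}$ for $j\ge1$. By the recursion, $\tilde z_{jl}-W^jx_l$ is a linear function of $\mathcal Ee_1,\dots,\mathcal Ee_N$ whose coefficients do not depend on $m$. By (S1), the matrix $\tilde Z$ with columns $\tilde z_{jl}$ satisfies $\mathbb E\tilde Z^\top\tilde Z\to Z_k^\top Z_k$ as $m\to\infty$.

The other coordinates of the response are

$$
Y\varphi_h=\sum_{j=0}^k\sum_{l=1}^dc_{jlh}\tilde z_{jl}+\mathcal E\varphi_h,\qquad h\le r.
$$

The $\varphi_h$ are eigenfunctions of $\Sigma$ and the errors are Gaussian. Hence the vectors $\mathcal E\varphi_h\sim N(0,\sigma_hI_n)$ are independent of each other and of $Y^\perp$. The Fisher information $\mathcal I$ for $c$ is therefore constant and block diagonal, with blocks $\sigma_h^{-1}\mathbb E\tilde Z^\top\tilde Z$.

*Step 4: the Bayes risk.* Give the coordinates of $c$ independent priors with density $\delta^{-1}\cos^2\{\pi x/(2\delta)\}$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that every estimator $\hat c$ satisfies

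$$
\mathbb E(\hat c-c)(\hat c-c)^\top\succeq(\mathcal I+\pi^2\delta^{-2}I)^{-1},
$$

where the expectation includes the prior.

Given $\widehat\beta$, take $\hat c_{0lh}=\langle\widehat\beta,\psi_l\otimes\varphi_h\rangle$. Then $\|\widehat\beta-\beta_c\|^2\ge\sum_{l,h}(\hat c_{0lh}-c_{0lh})^2$. Summing the corresponding diagonal entries and letting $m\to\infty$ gives

$$
\mathcal R_n\ge\sum_{h\le r}\sigma_h\,v_k(\pi^2\sigma_h\delta^{-2}).
$$

Finally, $\pi^2\sigma_1\delta^{-2}\le Ck^2(484dk/\alpha^2)^{k-1}\le(C'k)^k$, and $v_k(\lambda)$ decreases in $\lambda$. ∎

### Proof of Proposition 3.1

Let $r$ be the rank of $\Sigma$ and $N=dk$. Fix a subspace of $C_c^\infty(0,1)$ of dimension $\dim\mathcal F+1$. For each $i\le N$, choose a unit vector $\chi_i$ in this subspace such that $e_i(t)=\sqrt N\chi_i(Nt-i+1)$ is orthogonal to $\mathcal F$. The $e_i$ have disjoint supports and are orthonormal. They satisfy $\mathcal Ee_i=0$, and their derivatives of order $j\le q$ are bounded by $CN^{j+1/2}$.

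Use (S2) with $\varsigma_i=1$, $a=b=\theta=c_0N^{-q-1}$ and $\delta=ba^{k-1}\theta$. Because the supports are disjoint, $\|\rho_c\|_{C^q}+\|\beta_c\|_{C^q}\le Cc_0$. For a small constant $c_0$, the pairs $(\rho_*+\rho_c,\beta_*+\beta_c)$ therefore lie in the stated neighbourhood.

The map $Y\mapsto Y'=Y-WYR_*-XB_*$ is a bijection that does not involve $c$. It changes each curve by an element of $\mathcal F$, so $Y'e_i=Ye_i$ and hence $Y'R_c=YR_c$. It follows that $Y'=WY'R_c+XB_c+\mathcal E$. Steps 3 and 4 of the preceding proof now apply to $Y'$, with $\tilde Z=Z_k$ exactly. Since $\delta=(c_0N^{-q-1})^{k+1}$, we have $\pi^2\sigma_1\delta^{-2}\le(Ck)^{(2q+2)k}$. ∎

### Proof of Theorem 3.2

Let $k=\lceil(1+\eta)k_n\rceil$. We may assume $v_k<\infty$. All estimates below are uniform over $\Theta$. We use $\|M\|_F\le C\sqrt n$ and the identity

$$
M=\sum_{l<j}W^lXBR^l+W^jMR^j,\qquad j\ge0. \tag{S3}
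$$

Define the Hilbert norms

$$
\mathcal N(H)^2=\|H\|_F^2+\tau^{-2}\|H^\top W^JM\|_F^2,\qquad\widehat{\mathcal N}(H)^2=\|H\|_F^2+\tau^{-2}\|H^\top W^JY\|_F^2 .
$$

Let $H_*$ minimize $\mathcal N$ over $\mathcal H$, and put $V=\mathcal N(H_*)^2$.

*Step 1: $V\le\{1+o(1)\}v_k$.* Let $H_k$ attain $v_k$. Take $g$ from Proposition 2.1 with $m=k-J$, and put $\Psi=\sum_ig_iR^{m-i}$. Since $J=o(k_n)$ and $k_n\log k_n\sim\log n$,

$$
\|g(W)\|\le1+o(1),\qquad\|\Psi\|\le n^{-(1+\eta)/2+o(1)} .
$$

Set $H'=Pg(W)^\top H_k$. For $0\le l\le J$ we have $H'^\top W^lX=H_k^\top g(W)W^lX$. The polynomial $g(z)z^l$ has degree at most $k$, and $g(0)=1$. Hence $H'\in\mathcal H$, and $\|H'\|_F\le\{1+o(1)\}\sqrt{v_k}$.

Apply (S3) with $j=m-i$ to each term $g_iW^{J+i}M$. The matrix $H_k^\top$ annihilates $W^JX,\dots,W^{k-1}X$, so

$$
H_k^\top g(W)W^JM=H_k^\top W^kM\Psi .
$$

Applying (S3) with $j=L-J$ gives $(I-P)W^JM=(I-P)W^LMR^{L-J}$. Therefore

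$$
\|H'^\top W^JM\|_F\le C\sqrt{nv_k}\,(\|\Psi\|+\alpha^{L-J})=o(\sqrt{v_k}),
$$

which proves the claim.

*Step 2: $\widehat H$ is close to $H_*$.* For a deterministic matrix $T$ with $n$ columns, independence of the errors gives

$$
\mathbb E\|T\mathcal E\|_F^2=\operatorname{tr}(\Sigma)\|T\|_F^2,\qquad\mathbb E\|T\mathcal E\|_F^4\le3\,\mathbb E\|\epsilon_1\|^4\,\|T\|_F^4 .
$$

By Minkowski's inequality,

$$
(\mathbb E\|TU\|_F^p)^{1/p}\le c_p\sum_{l\ge0}\alpha^l\|TW^l\|_F,\qquad p=2,4, \tag{S4}
$$

where $c_2^2=\operatorname{tr}\Sigma$ and $c_4^4=3\,\mathbb E\|\epsilon_1\|^4$.

Put $\xi=\|PW^JU\|_F/\tau$ and $\xi'=\|Pf(W)U\|_F$. Since $\|P\|_F^2\le d(L+1)$ and $\|f(W)\|\le1$, (S4) gives

$$
\mathbb E\xi^4\le CL^2/\tau^4,\qquad\mathbb E\xi'^4\le CL^2 .
$$

For $H\in\mathcal H$ we have $|\widehat{\mathcal N}(H)-\mathcal N(H)|\le\xi\|H\|_F$. So on $\mathcal H$ each of the two norms is at most $1+\xi$ times the other. By the minimality of $\widehat H$,

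$$
\widehat{\mathcal N}(\widehat H)\le(1+\xi)\sqrt V,\qquad\mathcal N(\widehat H)\le(1+\xi)^2\sqrt V. \tag{S5}
$$

If $\xi\le1$, the Pythagorean identity on the affine space $\mathcal H$ gives

$$
\|\widehat H-H_*\|_F^2\le\mathcal N(\widehat H)^2-V\le15\xi V.
$$

If $\xi>1$, the first bound in (S5) gives $\|\widehat H-H_*\|_F^2\le(2+\xi)^2V\le9\xi^2V$. In both cases,

$$
\|\widehat H-H_*\|_F^2\le15(\xi+\xi^2)V. \tag{S6}
$$

*Step 3: the risk.* For large $n$, $\deg f=2J_0<J$. Apply (S3) with $j=J-i$ to each term $f_iW^iM$, and use the constraints defining $\mathcal H$. This yields

$$
\widehat B-B=\widehat H^\top W^JM\sum_if_iR^{J-i}+(\widehat H-H_*)^\top Pf(W)U+H_*^\top f(W)U .
$$

By (S5), the first term has norm at most $\tau2^{J_0}\alpha^{J-2J_0}(1+\xi)^2\sqrt V$. Its mean square is $o(V)$, because $\log\tau+J_0=o(J)$.

By (S6) and Hölder's inequality, the mean square of the second term is at most

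$$
15V\,\mathbb E\{(\xi+\xi^2)\xi'^2\}\le CV(L^{3/2}/\tau+L^2/\tau^2)=o(V).
$$

By (S4), the root mean square of the third term is at most

$$
\{V\operatorname{tr}\Sigma\}^{1/2}\sum_{l\ge0}\alpha^l\|f(W)W^l\| .
$$

If $f=1$, the sum is at most $\kappa/(1-\alpha)$. If $W$ is symmetric, $A_2$ forces $\|W\|\le1$. Then $\|f(W)W^l\|\le\sup_{|z|\le1}|z|(1-z^2)^{J_0}\le J_0^{-1/2}$ for $l\ge1$, so the sum is at most $1+o(1)$. Step 1 completes the proof. ∎

### Proof of Theorem 4.1

Under $A_3$, expanding the quadratic form shows that every deterministic $n\times n$ matrix $T$ satisfies

$$
\mathbb E\|X^\top TX-\operatorname{tr}(T)\Gamma\|_F^2\le C\|T\|_F^2. \tag{S7}
$$

Let $G_k=(\int z^{i+j}d\mu)_{0\le i,j\le k}$, so that $(G_k^{-1})_{00}=\mathcal K_k$. Take $k=O(k_n)$ and apply (S7) to $T=(W^i)^\top W^j$, for which $\|T\|_F\le\kappa^2\sqrt n$. Together with $A_4$, this gives

$$
\|n^{-1}Z_k^\top Z_k-G_k\otimes\Gamma\|=O_p\{(n^{-1/2}+n^{-\gamma})\log n\}.
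$$

Consider an interval on which $\mu$ dominates a multiple of Lebesgue measure. Its orthonormal Legendre polynomial of degree $j$ has a coefficient vector of norm at most $C^{j+1}$. Expanding in these polynomials gives $|p|^2\le C^{k+1}\int p^2d\mu$ whenever $\deg p\le k$. Thus $\lambda_{\min}(G_k)\ge C^{-k-1}=n^{-o(1)}$.

Now fix $\eta'>0$ and let $0\le\lambda\le n^{1-\eta'}$. The last two bounds show that $Z_k^\top Z_k+\lambda I$ lies between $\{1-o_p(1)\}nG_k\otimes\Gamma$ and $\{1+o_p(1)\}nG_k\otimes\Gamma$ in the positive semidefinite order. Hence

$$
v_k(\lambda)=\{1+o_p(1)\}\,\mathcal K_k\operatorname{tr}(\Gamma^{-1})/n. \tag{S8}
$$

Also $\mathcal R_n^0=\{1+o_p(1)\}\operatorname{tr}(\Sigma)\operatorname{tr}(\Gamma^{-1})/n$, and $\|X\|\le C\sqrt n$ with probability tending to one.

The upper bound follows from Theorem 3.2 and (S8) with $\lambda=0$. For the lower bound, choose $r$ with $\sum_{h\le r}\sigma_h\ge(1-\eta/2)\operatorname{tr}\Sigma$. Apply Theorem 3.1 and (S8) with $k=\lfloor(1-\eta)k_n\rfloor$, for which $(Ck)^k=n^{1-\eta+o(1)}$. The local bound follows in the same way from Proposition 3.1, since $k=\lfloor k_n/(2q+3)\rfloor$ gives $(Ck)^{(2q+2)k}=n^{(2q+2)/(2q+3)+o(1)}$. ∎

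### Proof of Corollary 4.1

In (a), (b) and (d), $W$ is symmetric and row-normalized, so $C_0=1$. For large $n$, closed walks of length at most $2\log n$ cannot wind around the ring or torus. Hence $A_4$ holds with no error, with $\mu$ the spectral measure of the infinite lattice.

In (a)–(d) it suffices to evaluate $\mathcal K_k$ and apply Theorem 4.1, letting $\eta\downarrow0$. Below, $T_j$ is the Chebyshev polynomial, and $\vartheta,\vartheta'$ are independent uniform angles.

*(a)* The measure $\mu$ is the law of $\cos\vartheta$, with orthonormal polynomials $1$ and $\sqrt2T_j$. Thus $\mathcal K_k=1+2\lfloor k/2\rfloor\sim k$.

*(b)* The measure $\mu$ is the law of $(\cos\vartheta+\cos\vartheta')/2$. It has the classical density

$$
h(z)=\frac2{\pi^2}\int_0^{\pi/2}\{1-(1-z^2)\sin^2\phi\}^{-1/2}d\phi,\qquad|z|\le1 .
$$

This density decreases in $|z|$, is at least $1/\pi$, and is asymptotic to $(2/\pi^2)\log(1/|z|)$ at zero.

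For odd $m$, let $t_m(z)=\pm T_m(z)/(mz)$, with the sign chosen so that $t_m(0)=1$. This polynomial has degree $m-1$. From $t_m(\sin\phi)=\sin(m\phi)/(m\sin\phi)$ we get, on $[-1,1]$,

$$
|t_m(z)|\le\min\Big\{1,\frac1{m|z|}\Big\},\qquad\int_{-1}^1t_m^2\,dz\le\frac\pi m .
$$

Fix $\eta\in(0,1)$. Taking the odd $m\in\{k,k+1\}$ gives

$$
\frac1{\mathcal K_k}\le\int_{|z|\le k^{-1-\eta}}h\,dz+\frac\pi m\,h(k^{-1-\eta})=\{1+\eta+o(1)\}\frac{2\log k}{\pi k}.
$$

For the reverse bound, take an odd $m\sim\eta k$ and put $h_0=h(k^{-1+\eta})$. For large $k$ we have $h\ge h_0t_m^2$ on $[-1,1]$. On $|z|\le k^{-1+\eta}$ this follows from monotonicity. Elsewhere it holds because $h_0t_m^2=O(k^{-2\eta}\log k)$ and $h\ge1/\pi$.

The orthonormal polynomials of the density $(2/\pi)\sqrt{1-z^2}$ have squared values $1,0,1,0,\dots$ at zero. So every $p$ with $\deg p\le k$ and $p(0)=1$ satisfies

$$
\int p^2h\,dz\ge h_0\int(pt_m)^2\sqrt{1-z^2}\,dz\ge\frac{\pi h_0/2}{(k+m)/2+1}=\Big\{\frac{1-\eta}{1+\eta}+o(1)\Big\}\frac{2\log k}{\pi k}.
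$$

Therefore $\mathcal K_k\sim\pi k/(2\log k)$.

*(c)* The row sums before normalization are $(2\omega-\omega^i-\omega^{n+1-i})/(1-\omega)$. They are bounded above and below, so $A_2$ holds. Let $W^\circ$ be the symmetric circulant matrix

$$
W^\circ_{ij}=\frac{1-\omega}{2\omega}\sum_{m\ne0,\ m\equiv i-j\ (\mathrm{mod}\ n)}\omega^{|m|}.
$$

Its eigenvalues are $\Upsilon\{\cos(2\pi j/n)\}$, where $\Upsilon(y)=(1-\omega)(y-\omega)/(1-2\omega y+\omega^2)$.

Summing geometric series gives $\|W-W^\circ\|_F=O(1)$, and hence $\|W^i-(W^\circ)^i\|_F\le Ci$. A Riemann sum approximation now verifies $A_4$ with error $O(n^{-1/2}\log n)$, where $\mu$ is the law of $\Upsilon(\cos\vartheta)$.

The map $\Upsilon$ is smooth with positive derivative on $[-1,1]$. So $\mu$ is comparable, from above and below, to the arcsine law of $[-(1-\omega)/(1+\omega),1]$. Zero is interior to this interval. Thus $\mathcal K_k\asymp1+2\sum_{j=1}^k\cos^2(j\phi_0)\asymp k$ for some $\phi_0\in(0,\pi)$.

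*(d)* The measure $\mu$ is symmetric, and under it $z^2$ is distributed as $w^2+(1-w)^2+2w(1-w)\cos\vartheta$. By symmetry, the minimizing polynomial is even. With $t=w/(1-w)$, the point $z=0$ corresponds to the argument $-(t+t^{-1})/2$ of the Chebyshev polynomials. Hence

$$
\mathcal K_k=1+\frac12\sum_{j=1}^{\lfloor k/2\rfloor}(t^j+t^{-j})^2\asymp t^k .
$$

*(e)* For a positive definite matrix $G$ and a vector $y$ with $y_1=1$, the Cauchy–Schwarz inequality gives $(G^{-1})_{11}\ge1/(y^\top Gy)$. Therefore every polynomial with $\deg p\le k$ and $p(0)=1$ satisfies

$$
v_k(\lambda)\ge\frac1{\|p(W)x_1\|^2+\lambda|p|^2}. \tag{S9}
$$

Here $W$ is symmetric, and its eigenvalues are among $1$ and $-1/(j-1)$ for $2\le j\le m$. So $p(z)=(1-z)\prod_{j=2}^m\{1+(j-1)z\}$ satisfies $p(W)=0$. Theorem 3.1 with $k=m$ and (S9) give $\mathcal R_n\ge\sigma_1/\{(Cm)^m|p|^2\}$. ∎

### Proof of Theorem 4.2

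*Upper bound.* Let $\Pi$ be the orthogonal projection onto $\ker W^\top$, which has dimension $\nu_n$. Since $\Pi W=0$, equation (2) gives $\Pi Y=\Pi XB+\Pi\mathcal E$. Least squares in this equation has risk $\operatorname{tr}(\Sigma)\operatorname{tr}\{(X^\top\Pi X)^{-1}\}$. By (S7), $X^\top\Pi X=\nu_n\Gamma+O_p(\sqrt{\nu_n})$, which gives the bound.

*Lower bound.* We have $W=\Lambda^{-1/2}S\Lambda^{1/2}$, where $S$ is symmetric with eigenvalues $z_1,\dots,z_n\in[-1,1]$. In particular, $A_2$ holds with $\kappa^2=\Delta$.

The matrix $\Delta!\,W$ has integer entries. The product of its nonzero eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. Hence $\prod_{z_i\ne0}|z_i|\ge(\Delta!)^{-n}$, and so

$$
\#\{i:0<|z_i|\le t\}\le\frac{n\log(\Delta!)}{\log(1/t)},\qquad0<t<1 .
$$

Take $m=\lfloor k_n/4\rfloor$, $k=2m$, $t=m^{-1/4}$ and $p(z)=(1-z^2)^m$. Then

$$
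\|p(W)\|_F^2\le\Delta\sum_ip(z_i)^2\le\Delta\Big\{\nu_n+\frac{4n\log(\Delta!)}{\log m}+n\mathrm e^{-2\sqrt m}\Big\}\le C\Big(\nu_n+\frac n{\log\log n}\Big).
$$

Since $\|p(W)\|\le\sqrt\Delta$, (S7) gives $\|p(W)x_1\|^2=\Gamma_{11}\|p(W)\|_F^2+O_p(\sqrt n)$. Moreover, $(Ck)^k|p|^2\le(Ck)^k4^m=n^{1/2+o(1)}$. Theorem 3.1 with $r=1$ and (S9) now give the lower bound.

If $\liminf\nu_n/n>0$, the upper bound gives $\mathcal R_n=O_p(1/n)$. Otherwise, the lower bound shows that $n\mathcal R_n\to\infty$ in probability along a subsequence. ∎

## References

Beyaztas, U., Shang, H. L., Bakicierler Sezer, G., Mandal, A., Zoh, R. S. and Tekwe, C. D. (2024). Spatial function-on-function regression. arXiv:2412.17327.

Beyaztas, U. et al. (2026). Penalized spatial function-on-function regression. As described in Fidan et al. (2026).

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

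Carleman, T. (1921). Zur Theorie der linearen Integralgleichungen. *Mathematische Zeitschrift* 9, 196–217.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics* 17, 99–121.

Lee, L.-F. (2007). Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. *Journal of Econometrics* 140, 333–374.

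Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis* 4, 455–481.

Martellosio, F. (2022). Non-identifiability in network autoregressions. arXiv:2011.11084.

Nevai, P. (1986). Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *Journal of Approximation Theory* 48, 3–167.

Nevanlinna, O. (1993). *Convergence of Iterations for Linear Equations*. Birkhäuser.

Ramsay, J. O. and Dalzell, C. J. (1991). Some tools for functional data analysis. *Journal of the Royal Statistical Society, Series B* 53, 539–572.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10, 855–859.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
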